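# Robust Explanation without Inverting a Matrix: A Short Proof of the Tan–Tian Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

An explanation is hard to trust if it changes much faster than the model it describes. Tan & Tian (2023) show that six standard attribution methods inherit Lipschitz continuity from the model. Most of their proof concerns LIME, whose regression weights move with the input. We give a short, self-contained proof of the whole theorem. It rests on the observation that the derivative of a ridge fit is again a ridge fit, so the trivial bound on the *size* of a fit also bounds its *variation*. No matrix inverse and no moment of the random mask is computed. The resulting LIME constant has no exponential factor and is bounded independently of the dimension. We also remove the dimension from the SHAP bound. Finally, we show that the robustness-faithfulness theorem of the same paper needs one more hypothesis, and we prove the corrected statement in a few lines.

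## 1. Introduction

Feature attribution methods describe a prediction by giving a score to every input coordinate (Simonyan et al., 2013; Ribeiro et al., 2016; Lundberg & Lee, 2017; Smilkov et al., 2017; Sundararajan et al., 2017). These scores can move sharply under small changes of the input (Alvarez-Melis & Jaakkola, 2018; Ghorbani et al., 2019). The main theorem of Tan & Tian (2023), their Theorem 4.1, limits this effect for six methods in terms of the regularity of the model.

Five of the six bounds have direct proofs. The bound for LIME takes several pages, and its constant contains $d^{3/2}$ and an exponential in the radius of the input space. This suggests three questions: *(1) Can the theorem be proved without that calculation? (2) Must the constants grow with the dimension? (3) Does the companion theorem on faithfulness also have a short proof?*

The answer to question (1) is yes. We deform the regression problem at one input into the problem at the other. The velocity of the solution solves a regression problem of the same kind. Comparing each of these two solutions with the zero vector finishes the proof.

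The answer to question (2) is no. For LIME this comes from the same argument, and for SHAP it follows from Bessel's inequality. The answer to question (3) is yes once the statement is corrected: as printed, it fails for $f=\sin$.

The closest work is Tan & Tian (2023) itself, which contains the only earlier proof we know for LIME with input-dependent weights. Our contributions are the following.

- We prove all six bounds, replacing the LIME calculation by one inequality used twice (Theorem 4.2). For the other five methods we give condensed forms of the known arguments.
- As a separate addition, we lower the SHAP constant from $2\sqrt d\,L$ to $2L$ (Proposition 4.3).
- We determine the parameters for which the trade-off theorem holds, and prove it for all of them without a case distinction (Theorem 5.1).

## 2. Related Work

**Lipschitz Bounds for Explanations.** Agarwal et al. (2021) obtain a constant of order $L/\sigma$ for SmoothGrad and for an unweighted Gaussian variant of LIME. Khan et al. (2024) and Lin et al. (2023) obtain $2\sqrt d\,L$ for SHAP. Lin et al. write an attribution as a fixed linear operator applied to masked predictions. For the LIME studied here, the operator itself depends on the input, and this is the difficulty. Garreau & von Luxburg (2020) bound the change of Tabular LIME when the model is perturbed.

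**Sensitivity of Regression.** Differentiating an estimating equation with respect to the sample weights is the classical method of influence functions (Cook & Weisberg, 1982; Koh & Liang, 2017). Comparing a regularized minimizer with zero is a standard step in stability analysis (Bousquet & Elisseeff, 2002). Our LIME proof combines these two devices.

**Shapley Values and Least Squares.** Owen (1972) writes the Shapley value as an integral over product measures. Marichal & Mathonet (2011) interpret the integrand as a weighted least-squares coefficient. Proposition 4.3 follows from this viewpoint, although we have not seen the bound stated.

## 3. Preliminary

### 3.1. Notation

We write $\|\cdot\|$ for the Euclidean norm and $\odot$ for the coordinatewise product. Inputs lie in a set $\mathcal X\subset\mathbb R^d$ on which $\|x\|\le\beta$. The real-valued model satisfies $|f|\le R$.

The methods below evaluate $f$ at masked, rescaled or noisy inputs. As in the proofs of Tan & Tian, the hypotheses on $f$ are understood to hold wherever the method evaluates it. For SmoothGrad this is all of $\mathbb R^d$.

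### 3.2. Post-hoc Explanation

**Gradient (Grad):** $\phi(x)=\nabla f(x)$.

**Gradient×Input (GI):** $\phi(x)=x\odot\nabla f(x)$.

**SmoothGrad (SG):** $\phi(x)=\phi_\sigma(x)=\mathbb E\,\nabla f(x+\epsilon)$, where $\epsilon\sim\mathcal N(0,\sigma^2I)$.

**Integrated Gradient (IG):** $\phi(x)=(x-x_0)\odot\int_0^1\nabla f(x_0+t(x-x_0))\,dt$, for a fixed baseline with $\|x_0\|\le\beta$.

**LIME:** For $\lambda,\sigma>0$ and $z$ uniform on $\{0,1\}^d$,

$$\phi(x)=\arg\min_w\ \mathbb E\big[\pi_x(z)\,(f(x\odot z)-w^\top z)^2\big]+\lambda\|w\|^2,\qquad \pi_x(z)=e^{-\|x\odot(1-z)\|^2/\sigma^2}.$$

This is the form for which Tan & Tian prove their bound (their Theorem C.10). Remark A.1 treats variants.

**SHAP:** Let $x_S$ agree with $x$ on $S$ and with a fixed reference point elsewhere. Then

$$\phi_i(x)=\sum_{S\subset[d]\setminus\{i\}}\frac{|S|!\,(d-|S|-1)!}{d!}\,\big[f(x_{S\cup\{i\}})-f(x_S)\big].$$

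### 3.3. Definitions

**Definition 3.1 (Robustness).** A map $g$ is *$(\delta,L)$-Lipschitz* if $\|g(x)-g(x')\|\le L\|x-x'\|$ whenever $\|x-x'\|\le\delta$. A model is *$(\delta,H)$-smooth* if its gradient is $(\delta,H)$-Lipschitz.

**Definition 3.2 (Faithfulness; Tan & Tian, 2023).** Let $x^{(i)}$ be $x$ with coordinate $i$ replaced by a reference value $b_i\ne x_i$. Put $p_i(x)=(f(x)-f(x^{(i)}))/(x_i-b_i)$. The *faithfulness* $\mathcal F(\phi(x))$ is a fixed decreasing function of $\|\phi(x)-p(x)\|$, such as its reciprocal.

## 4. Robust Explanation from a Size Bound

This section answers questions (1) and (2). Complete proofs are in Appendix A.

### 4.1. Six Bounds for a Robust Model

The result to be proved is the following.

**Theorem 4.1 (Tan & Tian, 2023).** *For a $(\delta,L)$-Lipschitz model, SmoothGrad, LIME and SHAP are $(\delta,\mathcal L)$-Lipschitz with*

$$\mathcal L_{SG}=\mathcal O\Big(\frac L\sigma\Big),\qquad \mathcal L_{LIME}=\mathcal O\Big(\frac{\sqrt dL}{\lambda}+\frac{\beta R(\lambda+d)\sqrt d}{\lambda^2\sigma^2}\,e^{2\beta/\sigma^2}\Big),\qquad \mathcal L_{SHAP}=\mathcal O(\sqrt dL).$$

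*When the model is $(\delta,H)$-smooth as well, the remaining methods are $(\delta,\mathcal L)$-Lipschitz with $\mathcal L_{Grad}=\mathcal O(H)$ and $\mathcal L_{GI},\mathcal L_{IG}=\mathcal O(\beta H+L)$.*

We prove it with explicit constants.

**Theorem 4.2.** *Put $\kappa=\min\{1/\sqrt\lambda,\ \sqrt d/\lambda\}$. Under the respective hypotheses of Theorem 4.1, one may take*

$$\mathcal L_{SG}=\sqrt{\frac2\pi}\,\frac L\sigma,\qquad \mathcal L_{LIME}=\kappa\Big(L+\frac{2\beta R}{\sigma^2}\Big),\qquad \mathcal L_{SHAP}=2\sqrt d\,L,$$

$$\mathcal L_{Grad}=H,\qquad \mathcal L_{GI}=\mathcal L_{IG}=\beta H+L.$$

Theorem 4.1 follows for all values of the parameters, because $\kappa\le\sqrt d/\lambda$ and $\frac{\lambda+d}{\lambda}e^{2\beta/\sigma^2}\ge1$. The other inequality, $\kappa\le1/\sqrt\lambda$, gives a LIME constant that does not involve $d$.

The LIME constant comes from one identity. Write $T_\pi y$ for the ridge fit of a response $y$ with weights $\pi$, and $r$ for its residual. When $y$ and $\pi$ depend on a parameter $t$,

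$$\frac{d}{dt}\,T_\pi y=T_\pi\Big(\frac{dy}{dt}+r\,\frac{d\log\pi}{dt}\Big).$$

Thus a change of weights acts as a change of response. In the weighted norm, $T_\pi$ has norm at most $\kappa$ and the residual has size at most $R$. Per unit of input distance, the response changes by at most $L$ and the log-weights by at most $2\beta/\sigma^2$.

**Connection with the original proof.** Tan & Tian write the LIME solution as an inverse matrix times a vector, and perturb the two factors separately. Their argument uses:

- a comparison matrix, inverted by the Sherman–Morrison formula;
- the resolvent identity for the difference of two inverses;
- three mixed-moment computations for Bernoulli masks;
- a case analysis and a calculus inequality for the exponential kernel, under the assumption $\delta\le1$.

None of these steps is needed here. The residual keeps the two factors together, and the logarithm turns the kernel estimate into a difference of squares.

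### 4.2. Removing the Dimension from SHAP

The following refinement is not used in the proof of Theorem 4.2.

**Proposition 4.3.** *For a $(\delta,L)$-Lipschitz model, SHAP is $(\delta,2L)$-Lipschitz.*

If $f$ depends only on its first coordinate, then $\phi_1$ equals $f$ up to an additive constant. So the bound is optimal within a factor of two. For fixed $L,H,R,\beta,\lambda,\sigma$, none of the six Lipschitz constants needs to grow with $d$.

## 5. The Trade-off Revisited

This section answers question (3). Let $f$ be bounded, continuously differentiable and $(\delta,L)$-Lipschitz on $\mathbb R^d$. Fix $x$ with $\nabla f(x)\neq0$, and abbreviate $\phi_\sigma=\phi_\sigma(x)$ and $p=p(x)$. Theorem 5.2 of Tan & Tian assumes that there are $\alpha,\nu,\tau>0$ with

- **(C1)** $\langle\phi_\sigma,p\rangle>\alpha\|\phi_\sigma\|\|p\|$ for all $0<\sigma<\infty$;
- **(C2)** $\nu<\|p\|/\|\nabla f(x)\|\le\tau$ and $2\tau-1<\alpha^2\nu^2$.

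It concludes that $\mathcal F(\phi_\sigma)$ is maximized at some $\sigma^*\in(0,\infty)$.

### 5.1. A Counterexample

Take $d=1$, $f=\sin$, $x=\pi/3$ and reference value $0$. Then

$$\phi_\sigma=\tfrac12e^{-\sigma^2/2},\qquad p=\frac{3\sqrt3}{2\pi},\qquad \frac{p}{f'(x)}=\frac{3\sqrt3}{\pi}=1.65\ldots$$

Both conditions hold with $\alpha=0.99$, $\nu=1.6$ and $\tau=1.7$, since $2\tau-1=2.4<2.5<\alpha^2\nu^2$. However, $|\phi_\sigma-p|$ is strictly increasing in $\sigma$. Hence no positive $\sigma$ maximizes $\mathcal F=1/|\phi_\sigma-p|$.

### 5.2. The Corrected Statement

The original proof uses the intermediate value theorem to find $\sigma$ with $\|\phi_\sigma\|=\alpha\nu\|\nabla f(x)\|$. This step tacitly assumes $\alpha\nu<1$.

**Theorem 5.1.** *If (C1) and (C2) hold and $\alpha\nu<1$, then $\mathcal F(\phi_\sigma)$ attains its maximum at some $\sigma^*\in(0,\infty)$. Moreover, $\|\phi_{\sigma^*}-p\|$ is strictly smaller than the limits of $\|\phi_\sigma-p\|$ as $\sigma\to0$ and as $\sigma\to\infty$.*

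This is the sense in which faithfulness rises and then falls. Neither the original argument nor ours asserts monotonicity on each side of $\sigma^*$.

**Remark 5.2.** Condition (C1) forces $\alpha<1$, so the added hypothesis holds whenever $\|p\|\le\|\nabla f(x)\|$. It excludes only triples $(\alpha,\nu,\tau)$ for which the printed statement is false. Indeed, any admissible triple with $\alpha\nu\ge1$ has $1<\nu<\tau$. The sine example then applies at the point $x\in(0,\pi/2)$ where $(\tan x)/x=\tau$.

## 6. Conclusion

The hard case of the Tan–Tian robustness theorem reduces to two facts: a ridge fit does at least as well as zero, and its derivative is another ridge fit. They give a shorter proof and a smaller constant. The SHAP bound can also be freed of the dimension. The trade-off theorem, once restricted to $\alpha\nu<1$, follows from testing a single noise level.

## A. Proofs

### A.1. Proof of Theorem 4.2

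Fix $x,x'\in\mathcal X$ with $h=\|x-x'\|\le\delta$. Section A.1.2 contains the new argument. The other three parts condense those of Tan & Tian; for SHAP, see also Khan et al. (2024) and Lin et al. (2023).

#### A.1.1. SmoothGrad

A Lipschitz function is absolutely continuous on lines. Gaussian integration by parts in each coordinate therefore gives $\phi(x)=\sigma^{-2}\mathbb E[\epsilon f(x+\epsilon)]$. For every unit vector $a$ we have $a^\top\epsilon\sim\mathcal N(0,\sigma^2)$, so

$$a^\top(\phi(x)-\phi(x'))=\sigma^{-2}\,\mathbb E\big[a^\top\epsilon\,(f(x+\epsilon)-f(x'+\epsilon))\big]\le\frac{Lh}{\sigma^2}\,\mathbb E|a^\top\epsilon|=\sqrt{\frac2\pi}\,\frac{Lh}{\sigma}.\qquad\square$$

#### A.1.2. LIME

**Size of a fit.** For a weight $\pi:\{0,1\}^d\to(0,1]$ and a response $y:\{0,1\}^d\to\mathbb R$, put $\|y\|_\pi^2=\mathbb E[\pi y^2]$. Let $T_\pi y$ minimize the strictly convex quadratic $\|y-w^\top z\|_\pi^2+\lambda\|w\|^2$. Then $w=T_\pi y$ if and only if

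$$\lambda w=\mathbb E[\pi\,r\,z],\qquad\text{where } r=y-w^\top z.\tag{1}$$

Comparing the minimizer with $0$ gives $\|r\|_\pi^2+\lambda\|w\|^2\le\|y\|_\pi^2$. Since $\|z\|\le\sqrt d$ and $\pi\le1$, equation (1) also gives $\lambda\|w\|\le\sqrt d\,\|r\|_\pi$. Hence

$$\|r\|_\pi\le\|y\|_\pi\qquad\text{and}\qquad\|T_\pi y\|\le\kappa\|y\|_\pi.\tag{2}$$

**Derivative of a fit.** For $0\le t\le1$, set

$$y_t=(1-t)f(x\odot z)+tf(x'\odot z),\qquad \pi_t=\pi_x^{1-t}\pi_{x'}^{\,t},\qquad w_t=T_{\pi_t}y_t,$$

and let $r_t$ be the residual. Then $w_0=\phi(x)$ and $w_1=\phi(x')$. With dots denoting derivatives in $t$, we have $|y_t|\le R$, $|\dot y_t|\le Lh$ and $\dot\pi_t=\ell\,\pi_t$, where

$$\ell=\log\frac{\pi_{x'}}{\pi_x}=\frac{\langle x+x',\,(x-x')\odot(1-z)\rangle}{\sigma^2},\qquad|\ell|\le\frac{2\beta h}{\sigma^2}.$$

The vector $w_t$ is smooth in $t$, because (1) is a nonsingular linear system with smooth coefficients. Differentiating (1) yields

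$$\lambda\dot w_t=\mathbb E\big[\pi_t\,(\dot y_t+\ell\,r_t-\dot w_t^\top z)\,z\big].$$

This is (1) for the response $\dot y_t+\ell\,r_t$, so $\dot w_t=T_{\pi_t}(\dot y_t+\ell\,r_t)$. Apply (2) first to this fit and then to $w_t$:

$$\|\dot w_t\|\le\kappa\Big(Lh+\frac{2\beta h}{\sigma^2}\,\|r_t\|_{\pi_t}\Big)\le\kappa\Big(L+\frac{2\beta R}{\sigma^2}\Big)h.$$

Integrating over $[0,1]$ proves the bound. $\square$

#### A.1.3. SHAP

The coefficient of $S$ in $\phi_i$ is the probability that $S$ is the set of predecessors of $i$ in a uniformly random ordering. So $\phi_i$ is an average of differences of two $(\delta,L)$-Lipschitz functions of $x$. Each of the $d$ coordinates therefore changes by at most $2Lh$, and $\|\phi(x)-\phi(x')\|\le2\sqrt d\,Lh$. $\square$

#### A.1.4. Integrated Gradient, Gradient and Gradient×Input

For Gradient, the claim is the definition of smoothness. The other two methods have the form

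$$\phi(x)=(x-x_0)\odot G(x),\qquad G(x)=\mathbb E\,\nabla f(x_0+t(x-x_0)).$$

For IG, $t$ is uniform on $[0,1]$. For GI, $t=1$ and $x_0=0$. In both cases $\|x'-x_0\|\,\mathbb Et\le\beta$. We also have $\|G(x)\|\le L$ and $\|G(x)-G(x')\|\le Hh\,\mathbb Et$. Since $\|u\odot v\|\le\|u\|\|v\|$,

$$\|\phi(x)-\phi(x')\|\le h\,\|G(x)\|+\|x'-x_0\|\,\|G(x)-G(x')\|\le(L+\beta H)h.\qquad\square$$

This completes the proof of Theorems 4.2 and 4.1.

**Remark A.1 (Variants of LIME).** Section A.1.2 does not use the uniformity of $z$. It applies to any mask distribution independent of $x$, including the empirical distribution of a fixed sample.

Section 3.2 of Tan & Tian prints the kernel without the square on the norm. For that kernel $|\ell|\le h/\sigma^2$, and the same proof gives the constant $\kappa(L+R/\sigma^2)$. This implies the bound of Theorem 4.1 when $\beta\ge1/2$.

For small $\beta$, that bound requires the squared kernel. To see this, take the unsquared kernel with $d=2$, $f\equiv1$ and $\lambda=\sigma=1$. By (1), both coordinates of $\phi(t,t)$ equal $(1+e^{-t})/(6+e^{-t})$ for $t\ge0$. The slope at $0$ is $-5/49$, whereas the stated bound with $L=0$ tends to zero with $\beta$.

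### A.2. Proof of Proposition 4.3

Keep $x,x',h$ as above. Identify each set $S$ with its indicator $z$, and put $g(z)=f(x_S)-f(x'_S)$. Then $|g(z)|\le L\|(x-x')\odot z\|$.

For $0<t<1$, let $\mathbb E_t$ refer to independent Bernoulli$(t)$ coordinates, and set

$$v_i(t)=\mathbb E_t[g\mid z_i=1]-\mathbb E_t[g\mid z_i=0].$$

The identity $\int_0^1t^k(1-t)^{d-1-k}\,dt=k!\,(d-1-k)!/d!$ gives Owen's formula

$$\phi(x)-\phi(x')=\int_0^1v(t)\,dt.$$

The functions $e_i=(z_i-t)/\sqrt{t(1-t)}$ are orthonormal under $\mathbb E_t$, and $\mathbb E_t[g\,e_i]=\sqrt{t(1-t)}\,v_i(t)$. By Bessel's inequality,

$$t(1-t)\|v(t)\|^2\le\mathbb E_t\,g^2\le L^2\,\mathbb E_t\|(x-x')\odot z\|^2=tL^2h^2.$$

Therefore $\|\phi(x)-\phi(x')\|\le Lh\int_0^1(1-t)^{-1/2}\,dt=2Lh$. $\square$

### A.3. Proof of Theorem 5.1

We use the noise level that Tan & Tian choose in the second case of their proof, and observe that it beats both endpoints at once.

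The gradient $\nabla f$ is continuous and bounded by $L$. By dominated convergence, $\phi_\sigma$ is continuous on $[0,\infty)$ with $\phi_0=\nabla f(x)$. The integration by parts in Section A.1.1 gives $\|\phi_\sigma\|\le R/\sigma$. Hence

$$U(\sigma)=\|\phi_\sigma-p\|^2-\|p\|^2=\|\phi_\sigma\|^2-2\langle\phi_\sigma,p\rangle$$

is continuous on the compact interval $[0,\infty]$, with $U(\infty)=0$.

Put $m=\|\nabla f(x)\|$. Since $0<\alpha\nu<1$, some $s\in(0,\infty)$ has $\|\phi_s\|=\alpha\nu m$. By (C1), (C2) and the Cauchy–Schwarz inequality,

$$U(s)<(\alpha\nu m)^2-2\alpha(\alpha\nu m)(\nu m)=-\alpha^2\nu^2m^2<(1-2\tau)m^2\le U(0).$$

The same line shows that $U(s)<0=U(\infty)$. So $U$ attains its minimum at an interior point $\sigma^*$, with a value strictly below both endpoint values. This point maximizes $\mathcal F(\phi_\sigma)$. $\square$
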